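\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,upgreek}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\renewcommand{\Pr}{\mathbb{P}}

\title{Consistency of mixture models when the number of components may be infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Bayesian mixture with a prior on the number of components, identifiability of finite mixtures is known to yield posterior consistency at almost every parameter. We ask what remains true when the prior also allows infinitely many components. With i.i.d.\ atoms from a nonatomic base measure, the number of components, finite or infinite, is still recovered. So is the mixing measure, provided the weights decay fast enough for the component family at hand. However, no rate of decay suffices for all families: for every prior on infinite weight sequences, there is a family with identifiable finite mixtures for which the posterior on the weights stays close to the prior forever. For power-series families supported on $\lambda_0<\lambda_1<\cdots$, we find the exact boundary. Dirichlet process mixtures are consistent if and only if $\sum_k (k\lambda_k)^{-1/2}=\infty$, a condition lying strictly between identifiability of finite mixtures and identifiability of all mixtures. Pitman--Yor mixtures are consistent if and only if $\sum_k\lambda_k^{-1}=\infty$.
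\end{abstract}

\noindent{\small MSC 2020: Primary: 62G20; Secondary: 62F15, 41A30.}

\section{Introduction}

Posterior consistency for the mixing measure of an infinite mixture is usually established for kernels that identify every mixing measure in the model, such as location kernels with nonvanishing Fourier transform (Nguyen, 2013; see also Bariletto et al., 2026). More refined results are available when the truth is a finite mixture and the kernel is smooth (Guha et al., 2021; Ascolani, 2026). Identifiability of all mixtures is a strong requirement. Le et al.\ (2026) show that it fails for many standard kernels, and Nguyen and Nguyen (2026) characterize the compact parameter sets on which it holds for location-scale normals.

For finite mixtures, much less is needed. Building on Nobile (1994), Miller (2023) uses the theorem of Doob (1949) to show that a mixture with a prior on the number of components $K$ is consistent at almost every parameter. The component family need only be measurable and have identifiable \emph{finite} mixtures. The prior may give positive probability to every finite $K$, so it is natural to ask whether it may also give positive probability to $K=\infty$. Known examples of nonidentifiability do not settle this, since Doob's theorem is indifferent to mixing measures that the prior does not produce.

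In this article, we answer the question under the same two assumptions on the family. First, $K\in\{1,2,\ldots,\infty\}$ is always estimated consistently. Second, for each family, the whole mixing measure is estimated consistently if the weights decay fast enough. Third, the order of the quantifiers cannot be reversed: for each prior on the weights, there is a family for which the data reveal that $K=\infty$ and almost nothing else about the weights.

Our main result determines how fast is fast enough for power-series families with support $0=\lambda_0<\lambda_1<\cdots$ and parameter in $(0,1)$. It covers a scale of stick-breaking priors, and gives the two middle rows of the following table.
\begin{center}
\begin{tabular}{ll}
Mixing measures & Determined by the mixture if and only if\\ \hline
Finitely supported & always\\
Almost all, under a Dirichlet process & $\sum_k (k\lambda_k)^{-1/2}=\infty$\\
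Almost all, under a Pitman--Yor process & $\sum_k \lambda_k^{-1}=\infty$\\
All & $\sum_k \lambda_k^{-1}=\infty$
\end{tabular}
\end{center}
The last row is the M\"untz--Sz\'asz theorem (Borwein and Erd\'elyi, 1995, Chapter 4). When the criterion for a given prior fails, no estimator can recover even one component.

The closest earlier result on deciding between finite and infinite $K$ is due to Hairault et al.\ (2022). They prove consistency of the Bayes factor of a finite mixture against a Dirichlet process mixture, under smoothness and strong identifiability conditions. Dass and Lee (2004) apply Doob's theorem to Bayes factors for a point null. The idea that rapid decay of coefficients can restore uniqueness is classical for the Wolff--Denjoy series $\sum_j c_j/(z-z_j)$; see Beurling (1934) and Sibilev (1995). Our proofs also use the standard device of matching sign changes with a Chebyshev system (Karlin and Studden, 1966), and the fact that averages of Cauchy variables carry no information about their weights (see Yamato, 1984, for the Dirichlet process). We know of no earlier appearance of the criterion in the second row.

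Like all results of Doob type, ours assume a correctly specified model and allow an exceptional set of prior probability zero. For finite $K$ this set is Lebesgue null under the usual priors, but for $K=\infty$ the meaning of ``almost all'' depends on the prior. We obtain no contraction rates, and we do not claim an exact criterion for arbitrary families.

Section~\ref{section:model} sets out the model and conditions. The results are in Section~\ref{section:results} and their proofs are in Section~\ref{section:proofs}, with supporting facts in the appendix.

\section{Model}
\label{section:model}

Let $\X$ be a Borel subset of a Polish space, let $\V\subseteq\R^D$ be Borel, and let $F_v$ be a probability measure on $\X$ for each $v\in\V$. For $k\in\{1,2,\ldots,\infty\}$, let $\Delta_k$ be the set of positive sequences of length $k$ that sum to one, and put $\Theta_k:=\Delta_k\times\V^k$. A parameter $\theta=(w,v)\in\Theta_k$ has mixing measure and mixture distribution
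$$Q_\theta:=\sum_{j=1}^k w_j\delta_{v_j},\qquad P_\theta:=\sum_{j=1}^k w_jF_{v_j}.$$
The parameter space $\Theta$ is the disjoint union of the $\Theta_k$, including $\Theta_\infty$. The model is
\begin{align*}
\text{(number of components)}\quad & K\sim\pi \text{ on } \{1,2,\ldots,\infty\},\\
\text{(weights and components)}\quad & \uptheta=(W,V)\mid K=k\ \sim\ D_k\times G_k,\\
\text{(data)}\quad & X_1,X_2,\ldots\mid\uptheta\ \sim\ P_\uptheta\ \text{ i.i.d.}
\end{align*}
We write $R_n:=\sum_{j>n}W_j$ for the tail of the weights, $\Law(\cdot)$ for a law, and $\TV(\mu,\mu'):=\sup_A|\mu(A)-\mu'(A)|$.

\subsection{Conditions}

\begin{condition}[Component family]\label{condition:components}~
\begin{enumerate}
\item The map $v\mapsto F_v(A)$ is measurable for each Borel set $A\subseteq\X$.
\item If $\theta$ and $\theta'$ have finitely many components and $P_\theta=P_{\theta'}$, then $Q_\theta=Q_{\theta'}$.
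\end{enumerate}
\end{condition}

This is Condition 2.1 of Miller (2023). Part 2 is equivalent to linear independence of the $F_v$, as one sees by separating the positive and negative coefficients of a linear relation (Yakowitz and Spragins, 1968).

\begin{condition}[Prior]\label{condition:prior}~
\begin{enumerate}
\item For $k<\infty$, the coordinates of $V\sim G_k$ are almost surely distinct.
\item Under $G_\infty$, the coordinates of $V$ are i.i.d.\ from a nonatomic distribution $G_0$.
\end{enumerate}
\end{condition}

The next condition is used only for the exact criterion.

\begin{condition}[Power-series model]\label{condition:power}~
\begin{enumerate}
\item $\V=(0,1)$, and there are integers $0=\lambda_0<\lambda_1<\cdots$ and a bounded, continuous function $q>0$ such that, for every finite signed measure $\nu$ on $\V$,
$$\int F_v\,d\nu(v)=0\quad\Longleftrightarrow\quad\int v^{\lambda_k}q(v)\,d\nu(v)=0\ \text{ for all }k\geq0.$$
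\item $G_0$ has a bounded density that is bounded away from zero on compact subsets of $\V$.
\item $\pi(\infty)>0$, and $D_\infty$ is the law of $W_j=Z_j\prod_{l<j}(1-Z_l)$ for independent $Z_j\sim\mathrm{Beta}(a,b_j)$, where $a>0$ and $b_j\asymp j^{1-\gamma}$ for some $\gamma\geq0$.
\end{enumerate}
\end{condition}

Here $\asymp$ means that the ratio is bounded above and below by positive constants. For $\gamma>0$, part 3 gives $\log(1/R_n)\asymp n^\gamma$ almost surely; see Proposition~\ref{proposition:typical}.

\subsection{Examples}

A power-series family has the form $F_v(\{\lambda_k\})=c_kv^{\lambda_k}/A(v)$, where $c_k>0$ and $A(v)=\sum_kc_kv^{\lambda_k}<\infty$. It satisfies Condition~\ref{condition:power}(1) with $q=1/A$. Examples with $\lambda_k=k$ are the geometric family, the negative binomial family with fixed shape, and the Poisson family with mean in $(0,b)$; see Sapatinas (1995) on the identifiability of such mixtures.

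Two familiar families satisfy Condition~\ref{condition:power}(1) with $\lambda_k=k^2$. One is the centered discrete normal, $F_v(\{x\})\propto v^{x^2}$ for $x\in\mathbb{Z}$. The other is the wrapped normal with mean direction zero and mean resultant length $v$, whose Fourier coefficients are $v^{k^2}$. In all these examples, Condition~\ref{condition:components}(2) holds because generalized Vandermonde determinants at distinct positive points are nonzero.

In Condition~\ref{condition:power}(3), the Dirichlet process has $a=1$ and $b_j=\alpha$, so $\gamma=1$. The Pitman--Yor process with discount $\sigma\in(0,1)$ has $a=1-\sigma$ and $b_j=\alpha+j\sigma$, so $\gamma=0$ (Ishwaran and James, 2001).

\section{Main results}
\label{section:results}

We say the posterior is \emph{consistent for $T(\uptheta)$ at $\theta_0$} if, when the data are i.i.d.\ from $P_{\theta_0}$, the law $\Law(T(\uptheta)\mid X_{1:n})$ converges weakly to $\delta_{T(\theta_0)}$ almost surely. Mixing measures carry the weak topology. The set $\{1,2,\ldots,\infty\}$ carries the discrete topology, so consistency for $K$ at an infinite mixture means that $\Pr(K=\infty\mid X_{1:n})\to1$.

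\begin{theorem}\label{theorem:K}
Assume Conditions~\ref{condition:components} and~\ref{condition:prior}. At prior-almost every $\theta_0\in\Theta$, the posterior is consistent for $K$. At prior-almost every $\theta_0$ with finitely many components, it is also consistent for $Q_\uptheta$.
\end{theorem}

For finite $k$, the exceptional subset of $\Theta_k$ is invariant under relabeling. Suppose that $\pi(k)>0$, that $D_k$ charges every set of positive Lebesgue measure, and that the symmetrization of $G_k$ does too. Then a prior-null set with this invariance is Lebesgue null (Miller, 2023, proof of Theorem 3.2). Thus, the guarantee at Lebesgue-almost every finite mixture survives the addition of an atom at $K=\infty$.

\begin{theorem}\label{theorem:fast}
Assume Conditions~\ref{condition:components} and~\ref{condition:prior}. There are numbers $\varepsilon_n>0$, depending only on $(F_v)$ and $G_0$, with the following property. If $D_\infty$-almost surely $R_n\leq\varepsilon_n$ for all large $n$, then the posterior is consistent for $Q_\uptheta$ at prior-almost every $\theta_0\in\Theta$.
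\end{theorem}

Stick-breaking with $Z_j\sim\mathrm{Beta}(a_j,1)$ meets this requirement when $a_j$ grows quickly enough. The next theorem shows that the dependence on the family is unavoidable. It applies to every $D_\infty$, including point masses and laws with arbitrarily fast decay.

\begin{theorem}\label{theorem:nothing}
Let $K=\infty$ almost surely, and let $G_0$ be uniform on $\V=(0,1)^2$. Let $\Xi$ consist of $W$ together with the first coordinates of all the $V_j$. For every $D_\infty$ and $\varepsilon>0$, there is a family on a countable set $\X$ that satisfies Condition~\ref{condition:components} and for which
$$\E\,\TV\big(\Law(\Xi\mid X_{1:n}),\,\Law(\Xi)\big)\leq\varepsilon\qquad\text{for all }n\leq\infty.$$
\end{theorem}

For instance, if $D_\infty$ is an equal mixture of Dirichlet and Pitman--Yor weights, then infinitely many observations need not tell which of the two was used. The family in Theorem~\ref{theorem:nothing} is built for the purpose. For power-series families, the outcome is decided by the series
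$$\Sigma_\gamma:=\sum_{k=1}^\infty\Big(\frac{1}{\lambda_k}+\frac{1}{(k\lambda_k)^{1/(1+\gamma)}}\Big).$$

\begin{theorem}\label{theorem:criterion}
Assume Conditions~\ref{condition:components}--\ref{condition:power}.
\begin{enumerate}
\item If $\Sigma_\gamma=\infty$, then the posterior is consistent for $Q_\uptheta$ at prior-almost every $\theta_0\in\Theta$.
\item If $\Sigma_\gamma<\infty$, then it is inconsistent at prior-almost every $\theta_0\in\Theta_\infty$. It converges almost surely to a law concentrated on discrete measures that share no atom with $Q_{\theta_0}$. Moreover, every measurable function $\hat V$ of $X_{1:\infty}$ satisfies
$$\Pr\big(\hat V\in\{V_1,V_2,\ldots\}\mid K=\infty\big)=0.$$
\end{enumerate}
\end{theorem}

Since $\lambda_k\geq k$, the second term of $\Sigma_\gamma$ is summable when $\gamma<1$ and dominates the first when $\gamma\geq1$. This gives the table in the introduction, for all values of the concentration and discount parameters.

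If $\lambda_k\asymp k\log^p(k+2)$, the Pitman--Yor mixture is consistent exactly when $p\leq1$, and the Dirichlet process mixture exactly when $p\leq2$. For the discrete normal and wrapped normal families above, consistency holds exactly when $\gamma\geq2$. In particular, Dirichlet process mixtures of these two families are inconsistent for the mixing measure, even when the truth is drawn from the prior.

\section{Proofs}
\label{section:proofs}

Let $\uptheta'$ be a conditionally independent copy of $\uptheta$ given $P_\uptheta$, with $K'$ components. Then $\uptheta'$ has the prior distribution and $P_{\uptheta'}=P_\uptheta$ almost surely. By Proposition~\ref{proposition:doob}, consistency for $T(\uptheta)$ at prior-almost every parameter follows once we show that $T(\uptheta')=T(\uptheta)$ almost surely. The letters $c,C$ denote positive constants that may change from line to line, and $\|\nu\|$ is the total variation norm of a signed measure.

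\begin{proof}[\bf Proof of Theorem~\ref{theorem:K}]
Fix $k<\infty$. The set $\mathcal{M}_k:=\{P_\theta:\theta\in\Theta_k\}$ is analytic, hence universally measurable. Draw $(W,V)\sim D_\infty\times G_\infty$, and suppose that $P_{(W,V)}\in\mathcal{M}_k$ with probability $p>0$.

Form $V^*$ by replacing $V_1,\ldots,V_{k+1}$ with fresh draws from $G_0$. Given $W$ and $(V_j)_{j>k+1}$, the mixtures $P_{(W,V)}$ and $P_{(W,V^*)}$ are i.i.d. By Jensen's inequality, both lie in $\mathcal{M}_k$ with probability at least $p^2$. On that event, their difference
$$\sum_{j=1}^{k+1}W_j\big(F_{V_j}-F_{V_j^*}\big)$$
is a linear combination of at most $2k$ members of the family. But almost surely it involves $2k+2$ distinct members with nonzero coefficients. This contradicts linear independence, so $p=0$.

It follows that, almost surely, $K$ and $K'$ are both infinite or both finite. If both are finite, Condition~\ref{condition:components}(2) gives $Q_\uptheta=Q_{\uptheta'}$, and then Condition~\ref{condition:prior}(1) gives $K=K'$.
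\end{proof}

In particular, $K$ is almost surely a function of $P_\uptheta$. In the remaining proofs we may therefore assume that $K=\infty$.

\begin{proof}[\bf Proof of Theorem~\ref{theorem:fast}]
Let $d$ denote the Prokhorov metric, and recall that $d\leq\TV$. By Lusin's theorem, there are compact sets $A_n\subseteq\V$ with $G_0(A_n)>1-n^{-3}$ on which $v\mapsto F_v$ is weakly continuous. The set $\mathcal{Q}_n$ of probability measures supported on at most $n$ points of $A_n$ is compact. On it, the map $Q\mapsto\int F_v\,dQ(v)$ is continuous and injective, so its inverse is uniformly continuous. Choose $\varepsilon_n\in(0,1/n)$ so that two members of $\mathcal{Q}_n$ are within $1/n$ whenever their mixtures are within $2\varepsilon_n$.

By the Borel--Cantelli lemma, almost surely $V_1,\ldots,V_n\in A_n$ for all large $n$. For such $n$, moving the tail mass $R_n$ to $V_1$ produces a member of $\mathcal{Q}_n$. This changes both $Q_\uptheta$ and $P_\uptheta$ by at most $R_n$, which is eventually at most $\varepsilon_n$. Do the same for $\uptheta'$. Since $P_\uptheta=P_{\uptheta'}$, the two truncated mixtures are within $2\varepsilon_n$. Hence $d(Q_\uptheta,Q_{\uptheta'})\leq3/n$ for all large $n$.
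\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{theorem:nothing}]
We construct bounded measurable maps $\phi_m:\V\to\R^m$ that make any finite set of points linearly independent for large $m$, while the averages $Y_m:=\sum_jW_j\phi_m(V_j)$ look like independent Cauchy noise.

\textit{Coordinates.}
Let $\Gamma_m$ be the law of $m$ independent standard Cauchy variables. By the isomorphism theorem for nonatomic measures (Kechris, 1995, Theorem 17.41), we may identify the second coordinate of $v$ bijectively with a sequence $(\xi_1,u_1,\xi_2,u_2,\ldots)$. Under $G_0$, its entries are independent, with $\xi_m\sim\Gamma_m$ and $u_m$ uniform on $[0,1]$.

Let $H_m(v)$ consist of the first coordinate of $v$ and $(\xi_l,u_l)_{l<m}$. Obtain $\bar H_m(v)$ by clipping each real entry of $H_m(v)$ to $[-m,m]$ and rounding down to a multiple of $1/m$. Then $\bar H_m$ takes finitely many values, and any two distinct points of $\V$ have different values for all large $m$. Put $\psi_m(u):=(u,u^2,\ldots,u^m)$.

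\textit{Definition of $\phi_m$.}
Fix $m$. Choose $\delta>0$ so that translating $\Gamma_m$ by a vector of sup norm at most $\delta$ moves it by less than $\varepsilon2^{-m-2}$ in $\TV$. For a positive integer $\tau$, let $\xi_m^\tau$ be $\xi_m$ with its entries outside $[-\tau,\tau]$ replaced by zero. Partition $\V$ into finitely many cells according to $\bar H_m$ and the value of $\xi_m^\tau$ rounded down to multiples of $1/\tau$. To each cell $B$, assign a vector $z_B$ within $1/\tau$ of that rounded value in sup norm, and define
$$\phi_m(v):=z_B+\delta\,\psi_m(u_m)\qquad\text{for }v\in B.$$

We choose the $z_B$ so that the values of $\phi_m$ at any $k\leq m/2$ points in distinct cells are linearly independent. Lebesgue-almost every choice has this property. Indeed, a linear relation would place one $z_B$ in the image of a smooth map $\R^{2k-1}\to\R^m$ determined by the others, and such an image is null.

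\textit{Choice of $\tau$.}
Let $\mathcal{F}_m$ be generated by $W$ and $(H_m(V_j))_{j\geq1}$. Given $\mathcal{F}_m$, we have $Y_m=\zeta^\tau+\delta\zeta$ with independent summands, where
$$\zeta=\sum_jW_j\psi_m(u_m(V_j)),\qquad \Big\|\zeta^\tau-\sum_jW_j\xi_m^\tau(V_j)\Big\|_\infty\leq\frac{2}{\tau}.$$
The vector $\zeta$ lies in $[0,1]^m$. It has a conditional density, because the Jacobian of $(t_1,\ldots,t_m)\mapsto\sum_{j\leq m}W_j\psi_m(t_j)$ is a nonzero multiple of a Vandermonde determinant.

The characteristic function $\varphi_\tau$ of an entry of $\xi_m^\tau$ satisfies $\varphi_\tau(t)\to e^{-|t|}$ and $0\leq1-\varphi_\tau(t)\leq1-e^{-|t|}\leq|t|$. By dominated convergence, $\prod_j\varphi_\tau(W_jt)\to e^{-|t|}$. Thus $\Law(\zeta^\tau\mid\mathcal{F}_m)\to\Gamma_m$ weakly as $\tau\to\infty$. Convolution with a fixed density turns weak convergence into convergence in $\TV$, by continuity of translation in $L^1$. By the choice of $\delta$ and bounded convergence, we can therefore fix $\tau$ so that
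\begin{equation}\label{equation:block}
\E\,\TV\big(\Law(Y_m\mid\mathcal{F}_m),\Gamma_m\big)\leq\varepsilon2^{-m-1}.
\end{equation}

\textit{The family.}
List the real coordinates of all the $\phi_m$, each rescaled to be bounded by one, as $f_1,f_2,\ldots$. On the nonzero integers, define $F_v(\{\pm i\}):=2^{-i-1}(1\pm f_i(v))$. A linear relation among finitely many $F_v$ implies the same relation among the vectors $\phi_m(v)$ for every $m$. Taking $m$ large shows that the relation is trivial, so Condition~\ref{condition:components} holds.

Since $(\Xi,Y_1,\ldots,Y_{m-1})$ is $\mathcal{F}_m$-measurable, summing \eqref{equation:block} shows that $\Law(\Xi,Y_{1:\infty})$ is within $\varepsilon/2$ of $\Law(\Xi)\times\prod_m\Gamma_m$. It is thus within $\varepsilon$ of $\Law(\Xi)\times\Law(Y_{1:\infty})$. Finally, $P_\uptheta$ is a function of $Y_{1:\infty}$, so the data arise from $Y_{1:\infty}$ through a Markov kernel. Hence $\Law(\Xi,X_{1:n})$ is within $\varepsilon$ of $\Law(\Xi)\times\Law(X_{1:n})$, which is the assertion.
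\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{theorem:criterion}(1)]
Let $d\nu:=q\,d(Q_\uptheta-Q_{\uptheta'})$, so that $\int t^{\lambda_k}d\nu(t)=0$ for all $k$. We must show that $\nu=0$. If $\sum_k1/\lambda_k=\infty$, this follows from the M\"untz--Sz\'asz theorem, which says that the $t^{\lambda_k}$ then span a dense subspace of $C[0,1]$. Otherwise,
\begin{equation}\label{equation:diverge}
\sum_{k\geq1}(k\lambda_k)^{-1/(1+\gamma)}=\infty,
\end{equation}
which forces $\gamma\geq1$. Fix a realization in which both $\uptheta$ and $\uptheta'$ satisfy the conclusions of Proposition~\ref{proposition:typical}. Constants may depend on this realization.

Suppose $\nu\neq0$. The idea is that the moments of order about $s$ are governed by a short interval, which must contain as many significant atoms as there are vanishing moments of that order. The lengths of these intervals are summable, and this will contradict \eqref{equation:diverge}.

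\textit{Locating the intervals.}
Put $f(t):=\nu((t,1))$ for $t\in[0,1]$. This function is bounded and not almost everywhere zero, so we may rescale $\nu$ to have $\int_0^1|f|=1$. By Fubini's theorem,
\begin{equation}\label{equation:orthogonal}
\int_0^1f(t)\,t^{\lambda_k-1}\,dt=0\qquad(k\geq1).
\end{equation}
The norms $x_s:=(\int_0^1|f(t)|t^s\,dt)^{1/s}$ lie in $(0,1)$ and are nondecreasing in $s\geq1$. For $n\geq1$, define
$$s:=2^n,\quad x:=x_{2s},\quad g:=s\log(x_{2s}/x_s),\quad \ell:=40g+n,\quad \eta=\eta_n:=\ell/s,$$
and let $I:=[x-\eta,x+\eta]\cap[0,1]$. The terms $g/s$ telescope, so $\sum_n\eta_n<\infty$. Also $\ell\to\infty$. With $y(t):=(t/x)^s$, we have $\int|f|y=e^{-g}$ and $\int|f|(1+y^2)=2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{equation:mass}
\int_0^1|f|\,\frac{y^2}{1+y^2}\geq\frac{e^{-2g}}{2}.
\end{equation}

Define $f_N$ in the same way as $f$, but keeping only the first $N$ atoms of each of $\uptheta$ and $\uptheta'$. Then $|f-f_N|\leq Ce^{-cN^\gamma}$. Taking $N:=\lceil B\ell^{1/\gamma}\rceil$ for a large constant $B$, we obtain
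\begin{equation}\label{equation:truncation}
|f-f_N|\leq Ce^{-\ell-\ell/x_1}.
\end{equation}
The number $M$ of retained atoms in $I$ satisfies $M\leq C(N\eta+\log N)$. Since $\gamma\geq1$ and $\eta\to0$, we have $N\eta+\log^2N=o(\ell)$.

Let $\kappa_n$ be the number of $k$ with $s/2\leq\lambda_k-1<s$. We claim that
\begin{equation}\label{equation:claim}
\kappa_n\leq M\qquad\text{for all large }n.
\end{equation}

\textit{Matching signs.}
Suppose $n$ is large and $\kappa_n>M$. Since $f_N$ is a step function, there are distinct retained atoms $z_1,\ldots,z_L\in I$, with $0\leq L\leq M$, such that $f_N(t)\prod_l(t-z_l)$ does not change sign on $I$, apart from finitely many points. Apply Proposition~\ref{proposition:schur} to $L+1$ of the exponents $\lambda_k-1$ counted by $\kappa_n$. After rescaling, we obtain a polynomial $p$ in their span such that $f_Np\geq0$ almost everywhere on $I$ and
$$|p(t)|=\omega(t)S(t),\qquad\omega(t):=\prod_{l=1}^L\frac{|t-z_l|}{2\eta}.$$
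Here $S(x)=1$, and $S$ is a nonnegative combination of powers with exponents in $[s/2,s]$. Thus $y\leq S\leq y^{1/2}$ on $[0,x]$ and $1\leq S\leq y$ on $[x,1]$. It follows that, on $[0,1]$,
\begin{equation}\label{equation:S}
\frac{y^2}{1+y^2}\leq S\leq(1+y^2)\,e^{-s|t-x|/2}.
\end{equation}

Off $I$, we have $\max(\omega,1)\leq(|t-x|/\eta)^L\leq e^{s|t-x|/4}$, because $L\leq\ell/4$. Hence
\begin{equation}\label{equation:outside}
\int_{[0,1]\setminus I}|f|\,S\max(\omega,1)\leq2e^{-\ell/4}.
\end{equation}
On $I$, we have $\omega\leq1$, $S\leq e^{\ell/x_1}$, and $fp\geq|f||p|-2|f-f_N||p|$ almost everywhere. Since $\int fp=0$ by \eqref{equation:orthogonal}, the bounds \eqref{equation:truncation} and \eqref{equation:outside} yield
\begin{equation}\label{equation:upper}
\int_I|f|\,S\,\omega\leq3e^{-\ell/4}.
\end{equation}

\textit{A lower bound.}
Let $d_0:=e^{-2g}/(32N\|f\|_\infty)$, and let $I'$ be the set of points of $I$ at distance more than $d_0$ from every $z_l$. In \eqref{equation:mass}, the set $I\setminus I'$ contributes at most $4Nd_0\|f\|_\infty=e^{-2g}/8$. The complement of $I$ contributes at most $2e^{-\ell/4}\leq e^{-2g}/8$, by \eqref{equation:S} and \eqref{equation:outside}. Therefore $\int_{I'}|f|S\geq e^{-2g}/4$.

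For $t\in I'$, let $J(u)$ be the number of $z_l$ within distance $u$ of $t$. Then $J(u)=0$ for $u\leq d_0$. Proposition~\ref{proposition:typical}, applied to each of the two sequences of atoms, gives $J(u)\leq2$ for $u<cN^{-4}$, and $J(u)\leq C(Nu+\log N)$ for all $u$. Consequently,
$$\log\frac1{\omega(t)}=\int_0^{2\eta}\frac{J(u)}{u}\,du\leq2\log\frac1{d_0}+C(N\eta+\log^2N)=4g+o(\ell).$$
Thus $\int_I|f|S\omega\geq e^{-6g-o(\ell)}$. Since $6g\leq3\ell/20$, this contradicts \eqref{equation:upper} and proves \eqref{equation:claim}.

\textit{Summing over scales.}
For large $n$, we have $\ell=s\eta\leq s$, so \eqref{equation:claim} gives $\kappa_n\leq C(\eta_n^{1+1/\gamma}s^{1/\gamma}+n)$. The indices $k$ counted by $\kappa_n$ are distinct positive integers. Their total contribution to \eqref{equation:diverge} is therefore at most
$$C\kappa_n^{\gamma/(1+\gamma)}s^{-1/(1+\gamma)}\leq C\big(\eta_n+n\,2^{-n/(1+\gamma)}\big).$$
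This is summable in $n$, contradicting \eqref{equation:diverge}. Hence $\nu=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{theorem:criterion}(2)]
We show that one atom can be moved without changing the mixture, by adjusting the later weights so slightly that their law barely changes. Put $\beta:=\max(\gamma,1/2)$. Since $\lambda_k\geq k$, we also have $\Sigma_\beta<\infty$.

\textit{Expanding one component in the others.}
Fix $i\geq1$ and $b\in(0,1)$. We claim that for almost every $(V_j)_{j>i}$, there are continuous functions $h_j$ on $(0,b]$ such that, for every $A>0$ and some $C_A<\infty$,
\begin{equation}\label{equation:expansion}
F_t=\sum_{j>i}h_j(t)F_{V_j},\qquad|h_j(t)|\leq C_Ae^{-Aj^\beta}\qquad(0<t\leq b).
\end{equation}

At stage $n$ of the construction, write $m=2^n$ and $M=2m$. By Cauchy condensation, the numbers $m/\lambda_m+m(m\lambda_m)^{-1/(1+\beta)}$ are summable in $n$. Choose a summable sequence $\eta_n$ whose ratio to them tends to infinity. Then
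\begin{equation}\label{equation:eta}
m+(m/\eta_n)^\beta=o(\eta_n\lambda_m).
\end{equation}
Starting from a large enough $n$, place intervals $I_n=[r_n,r_n+\eta_n]$ from left to right in $[b,(1+b)/2]$, leaving a gap of length $\eta_n$ before $I_n$.

Divide $I_n$ into $4M$ equal cells and mark alternate ones. Let $N_n:=\lceil BM/\eta_n\rceil$. If $V_{i+1},\ldots,V_{i+N_n}$ occupy fewer than $M$ marked cells, then some $M$ marked cells are all empty. This has probability at most $4^Me^{-c\eta_nN_n}$, which is at most $e^{-M}$ when the constant $B$ is large. So almost surely there is an $n_0$ such that, for every $n\geq n_0$, the interval $I_n$ contains $M$ of these atoms with mutual distances at least $\eta_n/(4M)$. Call them the nodes of stage $n$.

Start from $\nu_{n_0-1}:=\delta_t$ and define $\nu_n:=\nu_{n-1}-\rho_n$. Here $\rho_n$ is the unique signed measure on the nodes of stage $n$ with the same moments of orders $\lambda_0,\ldots,\lambda_{M-1}$ as $\nu_{n-1}$. Its masses are polynomials in $t$. For $n>n_0$, the measure $\nu_{n-1}$ is supported in $(0,r_n-\eta_n]$, and its moments of orders $\lambda_0,\ldots,\lambda_{m-1}$ vanish. If $n_0$ was chosen large enough, Proposition~\ref{proposition:correction} and \eqref{equation:eta} give
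$$\|\rho_n\|\leq e^{-\eta_n\lambda_m/8}\|\nu_{n-1}\|\qquad(n>n_0).$$
These factors are summable, so $\|\nu_n\|$ is bounded uniformly in $n$ and $t$. Hence $\|\rho_n\|\leq Ce^{-\eta_n\lambda_m/8}$, and $\sum_n\rho_n$ has the same moment of order $\lambda_k$ as $\delta_t$ for every $k$.

Let $h_j(t)$ be the mass of $\sum_n\rho_n$ at $V_j$, multiplied by $q(t)/q(V_j)$. Condition~\ref{condition:power}(1) gives the identity in \eqref{equation:expansion}. The bound follows from \eqref{equation:eta}, because the nodes of stage $n$ have $j\leq i+N_n$, and $q$ is bounded below on $[b,(1+b)/2]$. Comparing total masses shows that $\sum_jh_j(t)=1$. We set $h_j:=0$ for $j\leq i$.

\textit{Perturbing the weights.}
Fix $(V_j)_{j>i}$ satisfying \eqref{equation:expansion}, and let $t_n\to t$ in $(0,b]$. Put $d^n:=h(t)-h(t_n)$, and define $T_nw:=w+w_id^n$ on $\R^\infty$. We claim that for $W\sim D_\infty$,
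\begin{equation}\label{equation:shift}
\TV\big(\Law(T_nW),\Law(W)\big)\to0.
\end{equation}
For $N\geq i$, the map $T_n$ acts on the first $N$ coordinates with determinant one, and its inverse is $w\mapsto w-w_id^n$. The density of these coordinates, where all the $w_j$ and $R_j$ are positive, is
$$p_N(w)\propto\prod_{j=1}^Nw_j^{a-1}R_j^{\,b_j-1}R_{j-1}^{\,1-a-b_j},\qquad R_j=1-w_1-\cdots-w_j.$$
Since $\sum_jd_j^n=0$ and $\sum_jW_j=1$, applying $T_n^{-1}$ to $W$ changes each of $W_j$ and $R_j$ by a relative amount at most $e_j^n:=\sup_{l\geq j}|d_l^n|/W_l$. By \eqref{equation:expansion}, Proposition~\ref{proposition:typical}(1), and dominated convergence,
$$\sum_jj\,e_j^n\leq\sum_ll^2|d_l^n|/W_l\to0\quad\text{almost surely}.$$
The exponents in $p_N$ are $O(j)$, so $p_N(T_n^{-1}W)/p_N(W)\to1$ almost surely, uniformly in $N$. The left side of \eqref{equation:shift} equals $\sup_N\E\big(1-p_N(T_n^{-1}W)/p_N(W)\big)_+$, so \eqref{equation:shift} follows by bounded convergence.

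We also have $T_nW\to W$ coordinatewise. Approximating an indicator in $L^1(D_\infty)$ by continuous functions with values in $[0,1]$, and using \eqref{equation:shift}, we conclude that
\begin{equation}\label{equation:recurrence}
\Pr(W\in E,\ T_nW\notin E)\to0\qquad\text{for every Borel set }E.
\end{equation}

\textit{No component can be recovered.}
Let $\hat V$ be conditionally independent of $\uptheta$ given $P_\uptheta$. Then $\hat V=\Phi(P_\uptheta,U)$ almost surely, for some measurable $\Phi$ and a uniform variable $U$ independent of $\uptheta$ (Kallenberg, 2002, Proposition 6.13). Suppose that $\Pr(\hat V=V_i)>0$.

By Fubini's theorem, we can fix $b<1$, a value $U=u$, and values of $(V_j)_{j\neq i}$ such that \eqref{equation:expansion} holds and the set
$$E_t:=\{w\in\Delta_\infty:\Phi(P_{w,t},u)=t\}$$
has positive $D_\infty$-measure for uncountably many $t\leq b$. Here $P_{w,t}$ is the mixture with weights $w$, $i$th atom $t$, and the other atoms as fixed. The corresponding pairs $(t,1_{E_t})$ form an uncountable subset of the separable metric space $\R\times L^1(D_\infty)$, so one of them is a limit of others. That is, there are $t_n\to t$ with
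$$t_n\neq t,\qquad D_\infty(E_t)>0,\qquad D_\infty(E_{t_n}\triangle E_t)\to0.$$

By \eqref{equation:shift} and \eqref{equation:recurrence}, for large $n$ there is a $w\in E_t$ with $T_nw\in E_{t_n}$. But \eqref{equation:expansion} gives $P_{T_nw,t_n}=P_{w,t}$. Applying $\Phi(\cdot,u)$ yields $t_n=t$, a contradiction. Hence $\Pr(\hat V=V_i)=0$ for every $i$.

This applies to any function of $X_{1:\infty}$, and also to each atom of $\uptheta'$. Thus $Q_\uptheta$ and $Q_{\uptheta'}$ almost surely share no atom, and the statement about the posterior follows from Proposition~\ref{proposition:doob}.
\end{proof}

\appendix
\section{Supporting results}

The first proposition is Doob's argument, stated without an identifiability assumption.

\begin{proposition}\label{proposition:doob}
Let $T$ be a measurable map from $\Theta$ to a Borel subset of a Polish space. For prior-almost every $\theta_0$, almost surely under $P_{\theta_0}$,
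$$\Law(T(\uptheta)\mid X_{1:n})\to\Law(T(\uptheta)\mid P_\uptheta=P_{\theta_0})\quad\text{weakly}.$$
If $T(\uptheta')=T(\uptheta)$ almost surely, the limit is $\delta_{T(\theta_0)}$ for prior-almost every $\theta_0$.
\end{proposition}

\begin{proof}
By the law of large numbers, $P_\uptheta$ is almost surely a function of $X_{1:\infty}$. Also, $X_{1:\infty}$ is conditionally independent of $\uptheta$ given $P_\uptheta$. Hence $\Law(\uptheta\mid X_{1:\infty})=\Law(\uptheta\mid P_\uptheta)$. Apply martingale convergence to a countable convergence-determining class of bounded continuous functions of $T(\uptheta)$, and then use Fubini's theorem. The last statement holds because the limit is also $\Law(T(\uptheta')\mid\uptheta=\theta_0)$.
\end{proof}

\begin{proposition}\label{proposition:typical}
Under Conditions~\ref{condition:prior} and~\ref{condition:power}, the following hold almost surely for $(W,V)\sim D_\infty\times G_\infty$, with random constants.
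\begin{enumerate}
\item $\log(1/R_N)\asymp N^\gamma$ if $\gamma>0$, and $\log(1/R_N)\asymp\log(N+1)$ if $\gamma=0$. Moreover, $W_j\geq c\exp(-Cj^{\max(\gamma,1/2)})$ for all $j$.
\item For all $N\geq2$, the points $V_1,\ldots,V_N$ are at least $cN^{-4}$ apart, and each interval $I$ contains at most $C(N|I|+\log N)$ of them.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\psi$ be the digamma function. The independent variables $-\log(1-Z_j)$ have means $\psi(a+b_j)-\psi(b_j)\asymp j^{\gamma-1}$ and variances $\psi'(b_j)-\psi'(a+b_j)=O(j^{2\gamma-2})$. By Kolmogorov's strong law, their partial sum $\log(1/R_N)$ is asymptotic to its mean. Next, $b_j=O(j)$, and $\mathrm{Beta}(a,b)$ is stochastically decreasing in $b$, so $\Pr(Z_j\leq z)\leq C(jz)^a$. Thus $Z_j\geq j^{-1-2/a}$ eventually, and the bound on $W_j=Z_jR_{j-1}$ follows.

For part 2, the probability that two of the first $N$ points are within $N^{-4}$ is $O(N^{-2})$. Now cover $(0,1)$ by $O(N)$ consecutive intervals of length $(\log N)/N$. By Chernoff's bound, if $C$ is large, the probability that one of them contains more than $C\log N$ of these points is also $O(N^{-2})$. Apply the Borel--Cantelli lemma, and adjust the constants to cover small $N$.
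\end{proof}

\begin{proposition}\label{proposition:schur}
Let $0\leq e_0<\cdots<e_L$ be integers, and let $z_1,\ldots,z_L>0$ be distinct. The span of $t^{e_0},\ldots,t^{e_L}$ contains a polynomial $S(t)\prod_l(t-z_l)$, where $S\neq0$ has nonnegative coefficients and exponents in $[e_0,e_L]$.
\end{proposition}

\begin{proof}
The determinant $\det(z_l^{e_k})_{l,k=0}^L$ is the product of $\prod_{l<l'}(z_{l'}-z_l)$ and a Schur polynomial in $z_0,\ldots,z_L$. Schur polynomials are nonzero and have nonnegative coefficients (Macdonald, 1995, Sections I.3 and I.5). Set $z_0=t$. The range of exponents follows by comparing the terms of lowest and highest degree.
\end{proof}

\begin{proposition}\label{proposition:correction}
Let $m\geq1$ and $M=2m$. Suppose that $0<r-\eta<r+\eta<1$ and $\eta\lambda_m\geq4M$. Let $z_1<\cdots<z_M$ lie in $[r,r+\eta]$, with gaps at least $\eta/(4M)$. Let $\nu$ be a finite signed measure on $(0,r-\eta]$ whose moments of orders $\lambda_0,\ldots,\lambda_{m-1}$ vanish. Then the signed measure $\rho$ on $\{z_1,\ldots,z_M\}$ with the same moments of orders $\lambda_0,\ldots,\lambda_{M-1}$ as $\nu$ satisfies
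$$\|\rho\|\leq C^Me^{-\eta\lambda_m/4}\|\nu\|,$$
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
By Proposition~\ref{proposition:schur}, the element of $\mathrm{span}\{t^{\lambda_k}:k<M\}$ that equals one at $z_j$ and zero at the other nodes has the form
$$L(t)=\sum_{k<M}c_kt^{\lambda_k}=\frac{S(t)}{S(z_j)}\prod_{l\neq j}\frac{t-z_l}{z_j-z_l},$$
where $S$ has nonnegative coefficients. We have $\rho(\{z_j\})=\int L\,d\nu$. Also,
$$\prod_{l\neq j}|z_j-z_l|\geq\Big(\frac{\eta}{4M}\Big)^{M-1}(j-1)!\,(M-j)!\geq(\eta/C)^{M-1}.$$
For real $\vartheta$, we have $|S(re^{i\vartheta})|\leq S(z_j)$ and $|re^{i\vartheta}-z_l|\leq\eta+|\vartheta|$. Therefore
\begin{equation}\label{equation:circle}
|L(re^{i\vartheta})|\leq C^M(1+|\vartheta|/\eta)^M.
\end{equation}

Put $s:=\lambda_m$. Let $\chi$ be the distribution function of $s/2$ plus a sum of $M+3$ independent uniform variables on $[0,s/(2M+6)]$. Then $\chi=0$ on $(-\infty,s/2]$, $\chi=1$ on $[s,\infty)$, and $|\chi^{(l)}|\leq(CM/s)^l$ for $0\leq l\leq M+2$. Define $\tilde L(t):=\sum_kc_k\chi(\lambda_k)t^{\lambda_k}$. The difference $L-\tilde L$ involves only indices $k<m$, so $\int L\,d\nu=\int\tilde L\,d\nu$.

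For $t\in(0,r-\eta]$, write $t=re^{-y}$, so that $y\geq\eta\geq4M/s$. By Leibniz's rule, the function $\varphi(\lambda):=\chi(\lambda)e^{-y\lambda}$ satisfies $\|\varphi^{(l)}\|_1\leq(Cy)^ly^{-1}e^{-ys/2}$ for $0\leq l\leq M+2$. Fourier inversion gives $\varphi(\lambda)=\int\hat\varphi(\vartheta)e^{i\lambda\vartheta}\,d\vartheta$, where
$$|\hat\varphi(\vartheta)|\leq y^{-1}e^{-ys/2}\min\big\{1,(Cy/|\vartheta|)^{M+2}\big\}.$$
Combining this with \eqref{equation:circle}, we obtain
$$|\tilde L(t)|=\Big|\int_\R L(re^{i\vartheta})\hat\varphi(\vartheta)\,d\vartheta\Big|\leq C^M(y/\eta)^Me^{-ys/2}\leq C^Me^{-\eta s/4},$$
since $(y/\eta)^M\leq e^{My/\eta}\leq e^{ys/4}$. Integrate against $|\nu|$ and sum over the $M$ nodes.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
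\item Bariletto, N., Le, D., Rinaldo, A., and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.
\item Beurling, A. (1934). Sur les fonctions limites quasi analytiques des fractions rationnelles. \emph{Eighth Scandinavian Mathematical Congress}, Stockholm.
\item Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Dass, S. C. and Lee, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. \emph{J. Statist. Plann. Inference}, 119, 143--152.
\item Doob, J. L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS, Paris.
\item Guha, A., Ho, N., and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli}, 27, 2159--2188.
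\item Hairault, A., Robert, C. P., and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.
\item Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. \emph{J. Amer. Statist. Assoc.}, 96, 161--173.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd edition. Springer.
\item Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems}. Interscience.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Le, D., Bariletto, N., Rinaldo, A., and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.
\item Macdonald, I. G. (1995). \emph{Symmetric Functions and Hall Polynomials}, 2nd edition. Oxford University Press.
\item Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. \emph{Dependence Modeling}, 11. Preprint, May 2022.
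\item Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.
\item Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.}, 41, 370--400.
\item Nobile, A. (1994). \emph{Bayesian Analysis of Finite Mixture Distributions}. PhD thesis, Carnegie Mellon University.
\item Sapatinas, T. (1995). Identifiability of mixtures of power-series distributions and related characterizations. \emph{Ann. Inst. Statist. Math.}, 47, 447--459.
\item Sibilev, R. V. (1995). A uniqueness theorem for Wolff--Denjoy series. \emph{Algebra i Analiz}, 7(1), 170--199.
\item Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 39, 209--214.
\item Yamato, H. (1984). Characteristic functions of means of distributions chosen from a Dirichlet process. \emph{Ann. Probab.}, 12, 262--267.
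\end{list}

\end{document}
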